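# How often the greedy algorithm finds the unique worst tour

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bang-Jensen, Gutin and Yeo constructed $n$-vertex instances of the traveling salesman problem (TSP) with weights in $\{1,\dots,r\}$ on which the greedy algorithm may produce the unique worst tour. We determine the exponential order of the number of such instances. For both the symmetric and the asymmetric TSP, and for every $r$ for which one exists, their proportion is $(\gamma+o(1))^{|E|}$ as $n\to\infty$. Here $E$ is the set of edges or arcs, and $\gamma$ is an explicit function of $n/r$ with values between $e^{-3/2}/2$ and $1/8$. If $r/n\to\infty$, then $\gamma\to1/8$, and in almost all of these instances the weights on the worst tour follow the arcsine law. For the symmetric TSP with $r\ge n$, the best choice of $r$ weights in place of $1,\dots,r$ exactly doubles $\gamma$.

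*Keywords:* Greedy algorithm; Traveling salesman problem; Asymptotic enumeration; Logarithmic capacity

## 1. Introduction

The worst that can happen to a heuristic is that every other feasible solution is better than the one it returns. Gutin, Yeo and Zverovich [8] showed that this can happen to the greedy algorithm for the asymmetric TSP (ATSP). The symmetric TSP (STSP) and other independence systems were treated in [6,7], and a wider class of algorithms in [2]. More recent work on greedy tours studies their length on metric instances [3,4].

The work closest to ours is that of Bang-Jensen, Gutin and Yeo [1], who restricted the weights to $\{1,\dots,r\}$. Call an instance *failing* if the greedy algorithm may produce its unique worst tour. Theorems 4.1 and 4.2 of [1] give a failing instance of STSP for $r\ge n-1$ and of ATSP for $r\ge\lceil (n+1)/2\rceil$, and exclude both for $r\le\lfloor (n-1)/2\rfloor$. In these examples the weight of every edge is dictated by the weights on the tour. This leaves open how much freedom a failing instance can have. We know of no earlier estimate of the number of failing instances.

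We construct large families of failing instances and prove that their exponential order is best possible. Theorem 4.2 states that the proportion of failing instances, whenever it is not zero, equals

$$\gamma(\lambda)^{|E|}\,e^{O(n^{3/2}\log n)},\qquad\text{where}\quad \gamma(\lambda)=\frac18\exp\Big(-\sum_{k\ge1}\frac{\lambda^{2k}}{k(2k+1)(2k+2)}\Big). \tag{1}$$

Here $\lambda=\min\{1,n/r\}$ for STSP and $\lambda=n/(2r)$ for ATSP, and the estimate is uniform in $r$. Theorem 4.4 describes a typical failing instance when $r/n\to\infty$. Its tour weights are not evenly spaced, as they are in [1], but follow the arcsine law. Remark 1 of [1] distinguishes $\{1,\dots,r\}$ from arbitrary sets of weights for STSP. Theorem 5.1 measures the difference: for $r\ge n$, the best set of $r$ weights replaces $\gamma(\lambda)$ by $2\gamma(\lambda)$.

The constant $1/8$ arises as follows in the symmetric case. Let $t_u$ be the larger of the two tour weights at a vertex $u$. We show that, up to small errors, failure confines the weight of an edge $uv$ to the lower half of the interval between $t_u$ and $t_v$. The number of choices is therefore a Vandermonde product. The lower half contributes a factor $1/2$, and the logarithmic capacity of the unit interval contributes $1/4$.

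The exchanges of two or three edges used below come from [1], and our patching argument is in the spirit of Gilmore and Gomory [5]. Counting weight functions by comparing them with products of intervals is familiar from the enumeration of metric spaces [9]. The connection between discrete Chebyshev polynomials and logarithmic energy is also known, see Rakhmanov [10].

In practical terms, a uniformly random instance almost never fails. Yet failure needs little fine tuning: asymptotically, it uses up only between $3$ and $3.17$ bits per weight, however many bits the weights have.

## 2. Terminology and notation

Throughout, $n\ge6$, $N=\binom n2$, logarithms are natural, and the constants in $O(\cdot)$ are absolute. Let $E$ be the edge set of $K_n$ for STSP and the arc set of $\overleftrightarrow{K}_n$ for ATSP. Its members are called *elements*. Put $\beta=1$ for STSP and $\beta=2$ for ATSP, so that $|E|=\beta N$.

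A *tour* is a Hamilton cycle, and a *worst* tour is one of maximum weight. Given a set $X$ of chosen elements, $e\notin X$ is *available* if $X\cup\{e\}$ lies in a tour. Starting from $X=\emptyset$, the *greedy algorithm* repeatedly chooses a lightest available element. A *greedy tour* is its output for some way of breaking ties. A weight function is *failing* if it has a unique worst tour and this tour is greedy.

The chosen weights never decrease. We will also use the following observation.

(G) If $B$ is a greedy tour and $H$ is another tour, then every element of $H-B$ weighs at least as much as the lightest element of $B-H$.

Indeed, all elements of $H-B$ are available just before the first element of $B-H$ is chosen.

Let $p(n,W)$ be the proportion of failing functions among all $w:E\to W$, and let $p(n,r)=p(n,\{1,\dots,r\})$. Put $\lambda=\min\{1,n/(\beta r)\}$. The function $\gamma$ defined in (1) satisfies

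$$\log(8\gamma(\mu))=\int_0^1(1-s)\log(1-\mu^2s^2)\,ds\qquad(0\le\mu\le1). \tag{2}$$

It decreases from $\gamma(0)=1/8$ to $\gamma(1)=e^{-3/2}/2$. Differentiating the series shows that $\log\gamma$ is $1$-Lipschitz.

For a tour $B=v_0v_1\dots v_n$ with $v_0=v_n$, write $e_i=v_{i-1}v_i$ and $a_i=w(e_i)$. The indices $1,\dots,n$, arranged cyclically, are called *sites*. We define the *height* $t_i$ of a site and the element $[i,j]$ as follows.

- For STSP, $t_i=\max\{a_i,a_{i+1}\}$, and $[i,j]=v_iv_j$ for $j\ne i$.
- For ATSP, $t_i=a_i$, and $[i,j]=(v_{i-1},v_j)$ for $j\not\equiv i-1 \pmod n$. In particular, $[i,i]=e_i$.

A set of sites is *sparse* if it contains no two cyclically consecutive sites.

## 3. Structure of failing instances

We first bound almost all weights from below.

**Lemma 3.1.** *Let $B$ be a greedy tour. There is an outerplanar graph $G$ on the sites, containing all consecutive pairs, such that*

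$$w[i,j]\ge\min\{t_i,t_j\}\qquad\text{whenever } i\ne j \text{ and } ij\notin G. \tag{3}$$

*In particular, $G$ is 3-colorable and has fewer than $2n$ edges.*

**Proof.** Fix a run that produces $B$. Before each step, the chosen elements form vertex-disjoint maximal paths. For every such path $v_p\dots v_q$ that occurs during the run, join the sites $p,q$ for STSP and the sites $p,q+1$ for ATSP. Discard loops and add all consecutive pairs to obtain $G$.

Draw $B$ as a circle. Place site $i$ at $v_i$ for STSP and at the midpoint of $e_i$ for ATSP. Any two of the paths are nested or disjoint, so the chords of $G$ do not cross.

Let $ij\notin G$. For STSP, consider the first step that gives $v_i$ or $v_j$ degree two. For ATSP, consider the first step that chooses $e_i$ or $e_j$. The element chosen in this step has weight $\min\{t_i,t_j\}$. Just before the step, $[i,j]$ violates no degree constraint and closes no cycle, so it is available. This proves (3). □

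Uniqueness of the worst tour forces the heights apart.

**Lemma 3.2.** *Let $w$ be failing, with worst tour $B$.*

(a) *For ATSP, no three heights are equal.*

(b) *For STSP, the heights are distinct, except that the largest may occur up to three times. As a multiset, they are obtained from $a_1,\dots,a_n$ by replacing one copy of the minimum by the maximum.*

**Proof.** Part (a) is shown in the proof of Theorem 4.2(a) of [1]. If $a_i=a_j=a_k$, with $i,j,k$ in cyclic order, then replacing $e_i,e_j,e_k$ by $[i,j],[j,k],[k,i]$ gives another tour, which is no lighter by (G).

For (b), let $i,j$ be distinct non-consecutive sites. Replacing $e_i,e_j$ by $v_{i-1}v_{j-1},v_iv_j$ gives a strictly lighter tour. By (G), both new edges weigh at least $\min\{a_i,a_j\}$. Hence

$$\min\{a_i,a_j\}\le w(v_iv_j)<\max\{a_i,a_j\}. \tag{4}$$

Thus, as observed in [1], a weight occurs at most twice on $B$, and then on consecutive edges.

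For such $i,j$ we also cannot have

$$a_i\le a_j\le\min\{a_{i+1},a_{j+1}\}. \tag{5}$$

Otherwise, just before the first edge of weight $a_j$ is chosen, $v_j$ is isolated and $v_i$ has degree at most one. Then $v_iv_j$ is available and weighs at least $a_j$, contrary to (4). The same holds with the orientation of $B$ reversed.

Let $\min_i a_i\le x<\max_i a_i$. Two indices with $a_i\le x<a_{i+1}$ would be non-consecutive and, in a suitable order, would satisfy (5). So the edges of $B$ of weight at most $x$ form a single path. The sites of height at most $x$ correspond to its inner vertices, whose number is one less than its number of edges. This proves the second assertion.

Finally, suppose that $a_i=a_{i+1}$ is neither the minimum nor the maximum. The lighter edges of $B$ form a path, and they still do after $e_i,e_{i+1}$ are added. Reversing $B$ if necessary, we get $a_{i-1}<a_i=a_{i+1}<a_{i+2}$. Then the sites $i-1,i+1$ satisfy (5), a contradiction. Hence only the minimum and the maximum can repeat on $B$, and the first assertion follows from the second. □

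The next theorem complements (3). It bounds $w[i,j]$ by the mean of the two heights, with errors whose *total* over the sites is $O(r)$.

**Theorem 3.3.** *Let $w:E\to[0,r]$, and let $B$ be both a greedy tour and a worst tour.*

(a) *For STSP, there are $g_1,\dots,g_n\ge0$ with $\sum_i g_i\le14r$ such that*
$$w[i,j]\le\tfrac12(t_i+t_j)+g_i+g_j\qquad\text{for all } i\ne j.$$

(b) *For ATSP and every sparse set $S$, there are $f_i,g_i\in[-r,8r]$, $i\in S$, with $f_i+g_i\ge0$ and $\sum_{i\in S}(f_i+g_i)\le7r$ such that*
$$w[i,j]\le\tfrac12(t_i+t_j)+f_i+g_j\qquad\text{for all } i,j\in S.$$

**Proof.** Put $z[i,j]=w[i,j]-(t_i+t_j)/2$. Every tour $H$ satisfies

$$z(H)=w(H)-\sum_i t_i\le w(B)-\sum_i a_i=0. \tag{6}$$

Let $\chi$ be a proper coloring of the graph $G$ of Lemma 3.1 with colors $0,1,2$. Put $\phi_i=t_i/2+3r\chi(i)/2\in[0,7r/2]$, and call $|\phi_i-\phi_j|$ the *length* of the pair $i,j$. Then every element satisfies

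$$z[i,j]\ge-|\phi_i-\phi_j|. \tag{7}$$

For distinct sites of the same color this is (3). For sites of different colors, $z[i,j]\ge-r$ and the length is at least $r$. For $i=j$ both sides vanish.

(a) Let $M$ be a matching in $K_n$. Call its edges and its uncovered vertices *pieces*. On the sites, represent each edge of $M$ by a red edge and each uncovered vertex by a red loop. Add a blue path through all sites in order of $\phi$. Going along this path, double some of its edges so that all degrees become even. The total blue length is at most $7r$.

An Euler circuit of this multigraph orients the pieces and orders them cyclically. Joining them in this order gives a tour $H\supseteq M$. Each joining edge has the same ends as the blue walk between two successive red edges. By (7) and the triangle inequality, $z(H)\ge z(M)-7r$. So (6) gives $z(M)\le7r$.

Now form $M$ by scanning the edges with $z>0$ in non-increasing order of $z$ and keeping each edge that is disjoint from those already kept. Let $g_i$ be the $z$-value of the edge of $M$ at $v_i$, or $0$ if there is none. Then $z[i,j]\le\max\{g_i,g_j\}$ for every edge, and $\sum_i g_i=2z(M)\le14r$.

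(b) Let $\sigma$ be a permutation of $S$. Since $S$ is sparse, the arcs $[i,\sigma(i)]$, $i\in S$, are pairwise vertex-disjoint. Call these arcs and the remaining vertices *pieces*. Represent a piece that starts at $v_j$ and ends at $v_{k-1}$ by a red arc from site $j$ to site $k$. A site in $S$ meets no red arc, and every other site has red in-degree and out-degree one. Add a blue directed cycle through all sites in order of $\phi$. Its length is at most $7r$.

A directed Euler circuit again orders the pieces into a tour. If one red arc ends at $k$ and the next starts at $j$, then their pieces are joined by $[k,j]$, while the circuit follows a possibly empty blue walk from $k$ to $j$. As before, (6) and (7) give

$$\sum_{i\in S}z[i,\sigma(i)]\le7r.$$

By linear programming duality for the assignment problem, there are $f_i,g_i$ with $z[i,j]\le f_i+g_j$ for all $i,j\in S$ and $\sum_{i\in S}(f_i+g_i)\le7r$. Since $z[i,i]=0$, we have $0\le f_i+g_i\le7r$. Shift $f$ and $g$ by opposite constants so that $\min_i f_i=0$. Then $z\ge-r$ gives $g_j\ge-r$ for every $j$, and consequently all the numbers lie in $[-r,8r]$. □

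## 4. Applications to counting

Write $\Delta(x)=\prod_{i<j}|x_i-x_j|$ for $x=(x_1,\dots,x_n)$. For an integer $R\ge n$, let $D(R)$ be the maximum of $\Delta(x)$ when the $x_i$ are taken from a set of $R$ consecutive integers.

We use a classical formula for the discrete Chebyshev polynomials [12, Section 2.8]. For $0\le k<R$, the monic orthogonal polynomial of degree $k$ for the counting measure on $\{0,\dots,R-1\}$ has squared norm

$$\frac{R\prod_{j=1}^k(R^2-j^2)}{(2k+1)\binom{2k}{k}^2}. \tag{8}$$

**Lemma 4.1.** *If $R\ge n$ and $\varepsilon=|\log(R/(\beta r))|$, then*
$$D(R)=\big(2\beta r\,\gamma(\lambda)\big)^N e^{O(\varepsilon n^2+n\log n)}.$$

**Proof.** Let $Z(R)$ be the sum of $\Delta(x)^2$ over the $n$-subsets of $\{0,\dots,R-1\}$. In the Vandermonde determinant we may replace the monomials by the monic orthogonal polynomials. By the Cauchy–Binet formula, $Z(R)$ is then the product of (8) over $0\le k<n$. The denominator of (8) is $16^ke^{O(1)}$, so

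$$Z(R)=R^{n+2N}\,4^{-2N}e^{O(n)}\prod_{j=1}^{n-1}(1-j^2/R^2)^{n-j}.$$

The logarithm of the last product is $n^2$ times a Riemann sum for (2) with $\mu=n/R$. The derivative of the integrand is at most $1+|\log(1-s^2)|$ in absolute value. Hence its total variation is bounded, and the Riemann sum has error $O(1/n)$. This gives

$$Z(R)=R^n\big(2R\,\gamma(n/R)\big)^{2N}e^{O(n)}. \tag{9}$$

Clearly $Z(R)\le R^nD(R)^2$. Conversely, let $x_1<\dots<x_n$ attain $D(R)$, and put $s=\lfloor R/n^2\rfloor$. Every sequence with $x_i'\in x_i+s(i-1)+\{0,\dots,s\}$ is increasing and has $\Delta(x')\ge\Delta(x)$. Thus

$$Z(R+sn)\ge(s+1)^nD(R)^2\ge(R/n^2)^nD(R)^2.$$

Since $R+sn\le(1+1/n)R$ and $\log\gamma$ is Lipschitz, (9) yields $D(R)=(2R\gamma(n/R))^Ne^{O(n\log n)}$. The lemma follows because $|n/R-\lambda|\le\varepsilon$. □

Put $r_0=n-2$ for STSP and $r_0=\lceil n/2\rceil$ for ATSP.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds for both STSP and ATSP.*

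(a) *If $r<r_0$, then $p(n,r)=0$.*

(b) *If $r\ge r_0$, then*
$$e^{-Cn\log n}\,\gamma(\lambda)^{|E|}\ \le\ p(n,r)\ \le\ e^{Cn^{3/2}\log n}\,\gamma(\lambda)^{|E|}.$$

**Proof.** Part (a) follows from Lemma 3.2. For the two constructions in (b), put $h=\lfloor r/n^3\rfloor$ and $h^*=\max\{h,1\}$. Since $h^*/r\ge1/(2n^3)$, restricting $O(n)$ elements to $h^*$ values each reduces a proportion only by a factor $n^{O(n)}$. All weights below are integers, chosen independently from the stated ranges.

*Construction for STSP.* Put $R=r+2-5nh\ge n$, and let $0\le y_1<\dots<y_n<R$ attain $D(R)$. Choose $y_i'\in\{y_i-1,y_i\}$ with $y_i'\equiv i-1\pmod 2$. The $y_i'$ are non-negative and strictly increasing, and

$$\Delta(y)\le\Delta(y')\prod_{i<j}\Big(1+\frac1{j-i}\Big)=n!\,\Delta(y'). \tag{10}$$

Put $x_i=y_i'+4h(i-1)$. On the vertices $u_1,\dots,u_n$, let $B$ be the tour with edges

$$c_0=u_1u_2,\qquad c_i=u_iu_{i+2}\quad(1\le i\le n-2),\qquad c_{n-1}=u_{n-1}u_n.$$

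Associate with these edges the integers

$$b_0=\frac{x_1+x_2+1}2,\qquad b_i=\frac{x_i+x_{i+2}}2,\qquad b_{n-1}=\frac{x_{n-1}+x_n-1}2.$$

They satisfy $b_{i+1}\ge b_i+2h$. Choose the weights subject to

$$\begin{aligned}
b_i&\le w(c_i)<b_i+h^* &&(0\le i\le n-1),\\
b_{i-1}+h&\le w(u_iu_{i+1})<(x_i+x_{i+1})/2 &&(2\le i\le n-2),\\
b_i+h&\le w(u_iu_j)<(x_i+x_j)/2 &&(j\ge i+3).
\end{aligned}$$

All these weights lie between $b_0\ge1$ and $x_n-1+h\le r$.

The greedy algorithm may choose $c_0,c_1,\dots,c_{n-1}$ in this order. Indeed, their weights do not decrease. An edge $u_iu_{i+1}$ outside $B$ weighs at least $w(c_{i-1})$, and it would close a short cycle once $c_{i-1}$ is chosen. An edge $u_iu_j$ with $j\ge i+3$ weighs at least $w(c_i)$, and $u_i$ has degree two once $c_i$ is chosen.

Call $w(u_iu_j)-(x_i+x_j)/2$ the *excess* of $u_iu_j$. The weight of any tour is $\sum_i x_i$ plus its total excess. Every edge outside $B$ has excess at most $-1/2$. Every edge of $B$ has non-negative excess, except $c_{n-1}$, whose excess is at least $-1/2$. Any other tour replaces at least two edges of $B$, so it is strictly lighter. Thus $w$ is failing.

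For $j\ge i+3$, the edge $u_iu_j$ has at least $(x_j-x_{i+2})/2-h\ge(y_j'-y_{i+2}')/2$ possible weights. Each of the other $2n-3$ edges has at least $h^*$. Using (10) and $y'_j-y'_i\le 2r$, we obtain

$$p(n,r)\ge n^{-O(n)}\prod_{3\le i<j\le n}\frac{y_j'-y_i'}{2r}\ge n^{-O(n)}\frac{D(R)}{(2r)^N}.$$

Lemma 4.1, with $\varepsilon=O(1/n)$, gives the lower bound.

*Construction for ATSP.* Put $R=2r-10nh\ge n$, let $0\le y_1<\dots<y_n<R$ attain $D(R)$, and set

$$b_i=1+\lfloor y_i/2\rfloor+4h(i-1).$$

For $i<j$, the equality $b_i=b_j$ is possible only if $h=0$ and $j=i+1$. Fix a tour $B$ and choose $b_i\le w(e_i)<b_i+h^*$. For an arc $[i,j]$ outside $B$, put $w[i,j]=b_i$ if $b_i=b_j$. Otherwise choose

$$\min\{b_i,b_j\}+h\le w[i,j]<(b_i+b_j)/2.$$

All weights lie between $1$ and $b_n+h\le r$.

The greedy algorithm may choose $e_1,\dots,e_n$ in this order, because $[i,j]$ weighs at least as much as $e_{\min\{i,j\}}$ and is unavailable once that arc is chosen. The excess $w[i,j]-(b_i+b_j)/2$ is non-negative on $B$, non-positive outside $B$, and negative when $j\le i-2$. Any other tour consists of the arcs $[i,\sigma(i)]$ for a non-identity permutation $\sigma$. Some $i$ has $\sigma(i)<i$, and then $\sigma(i)\le i-2$ because there are no loops. So this tour is strictly lighter than $B$, and $w$ is failing.

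For non-consecutive sites $i<j$, each of $[i,j]$ and $[j,i]$ has at least

$$\frac{y_j-y_i-1}4\ge\frac{y_j-y_i}4\Big(1-\frac1{j-i}\Big)$$

possible weights. The product of the factors $1-1/(j-i)$ over these pairs is at least $1/n!$. Each of the other $2n$ arcs has at least $h^*$ possible weights. Hence

$$p(n,r)\ge n^{-O(n)}\Big(\frac{D(R)}{(4r)^N}\Big)^2,$$

and Lemma 4.1 again gives the lower bound.

*Upper bound.* For ATSP, fix a family $\mathscr S$ of $O(\log n)$ sparse sets such that every two non-consecutive sites lie in a common member. To see that it exists, mark the sites independently with probability $1/2$ and keep the marked sites whose successors are unmarked. This gives a sparse set that contains a given non-consecutive pair with probability $1/16$. By the union bound, $\lceil32\log n\rceil$ independent samples cover all such pairs with positive probability.

Put $\delta=r/n\ge1/2$. For every failing $w$, fix a labeling of its worst tour, a graph $G$ from Lemma 3.1, and numbers from Theorem 3.3. For ATSP we take numbers $f_i^S,g_i^S$ for every $S\in\mathscr S$. The *description* of $w$ consists of the labeling, the graph $G$, and the heights and these numbers rounded down to multiples of $\delta$. There are $n^{O(n)}$ labelings and graphs, and each rounded number has $O(n)$ possible values. So there are at most $e^{O(n\log^2n)}$ descriptions.

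Fix a failing $w$, and let $q(w)$ be the proportion of all weight functions that are failing and have the same description as $w$. These functions satisfy the inequalities of Lemma 3.1 and Theorem 3.3, with the numbers belonging to $w$, up to an additive error $O(\delta)$.

Let $ij\notin G$. For STSP, the edge $[i,j]$ has at most $|t_i-t_j|/2+g_i+g_j+O(\delta)$ possible weights. For ATSP, take $S\in\mathscr S$ containing $i$ and $j$. The numbers of possible weights of $[i,j]$ and of $[j,i]$ have sum at most

$$|t_i-t_j|+(f_i^S+g_i^S)+(f_j^S+g_j^S)+O(\delta),$$

and their product is at most the square of half this sum.

With a large constant $K$, put $d_i=2g_i+K\delta$ for STSP and $d_i=\sum_{S\ni i}(f_i^S+g_i^S)+K\delta$ for ATSP. Then $d_i\ge\delta$, $\sum_i d_i=O(r\log n)$, and in both cases

$$q(w)\le n^{O(n)}\prod_{i<j}\Big(\frac{|t_i-t_j|+d_i+d_j}{2r}\Big)^{\beta}. \tag{11}$$

The factor $n^{O(n)}$ pays for including the fewer than $2n$ pairs of $G$, each of which contributes at least $n^{-\beta}$.

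Renumber the terms of (11) so that $t_1\le\dots\le t_n$. By Lemma 3.2 there are integers $1\le y_1<\dots<y_n\le\beta r+2$ with $|y_i-\beta t_i|\le2$. For STSP, add $0,1,2$ to the copies of the largest height. For ATSP, use $2t-1$ and $2t$ for the copies of a height $t$. Now put

$$s=\lfloor rn^{-3/2}\log n\rfloor,\qquad x_i=y_i+s(i-1),\qquad R=\beta r+2+sn,\qquad d_i'=\beta d_i+2.$$

Then $1\le x_i\le R$, and $x_j-x_i\ge(s+1)(j-i)$ for $i<j$. Therefore

$$\beta(t_j-t_i+d_i+d_j)\le x_j-x_i+d_i'+d_j'\le(x_j-x_i)\exp\frac{d_i'+d_j'}{(s+1)(j-i)}.$$

The exponents sum to $O(r\log^2n/(s+1))=O(n^{3/2}\log n)$. So (11) gives

$$q(w)\le e^{O(n^{3/2}\log n)}\Big(\frac{\Delta(x)}{(2\beta r)^N}\Big)^{\beta}. \tag{12}$$

Finally, $\Delta(x)\le D(R)$, and Lemma 4.1 applies with $\varepsilon=O(n^{-1/2}\log n)$. Summing over the descriptions completes the proof. □

When many weights are allowed, the rate does not depend on how ties are broken.

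**Corollary 4.3.** *For STSP and ATSP, each of the following equals $8^{-(1+o(1))|E|}$ as $n\to\infty$:*

(a) *$p(n,r)$, provided that $r/n\to\infty$;*

(b) *the proportion of functions $E\to\{1,\dots,r\}$ for which every run of the greedy algorithm produces the unique worst tour, provided that $r/n\to\infty$;*

(c) *the probability that independent uniform weights from $[0,1]$ are failing.*

**Proof.** Part (a) and the upper bound in (b) follow from Theorem 4.2. For the lower bound in (b), use the same constructions with $h=\lceil r/n^3\rceil\ge1$. At every step the next element of $B$ is then the only lightest available element. Since $nh/r\to0$, we have $R\ge n$ for large $n$, and Lemma 4.1 applies with $\varepsilon=o(1)$.

For fixed $n$, failure is a Boolean combination of finitely many homogeneous linear inequalities. Hence the probability in (c) is $\lim_{r\to\infty}p(n,r)$. Part (c) follows because Theorem 4.2 is uniform in $r$. □

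To describe typical failing instances we use the classical solution of the equilibrium problem for an interval [11]. Every probability measure $\nu$ on $[0,1]$ satisfies

$$\iint\log|\xi-\eta|\,d\nu(\xi)\,d\nu(\eta)\le\log\tfrac14, \tag{13}$$

with equality only for the arcsine law, whose distribution function is $\frac2\pi\arcsin\sqrt\xi$.

**Theorem 4.4.** *Let $n\to\infty$ and $r/n\to\infty$. Choose $w$ uniformly among the failing functions $E\to\{1,\dots,r\}$ for STSP or for ATSP. For every fixed $\xi\in[0,1]$, the fraction of elements of the worst tour with weight at most $\xi r$ tends in probability to $\frac2\pi\arcsin\sqrt\xi$.*

**Proof.** The proof of Theorem 4.2 associates with every failing $w$ a sequence $x$ satisfying (12). Call $w$ *typical* if

$$\Delta(x)\ge\big(2\beta r\gamma(\lambda)\big)^Ne^{-n^{7/4}}.$$

For each description that belongs to some atypical function, apply (12) to that function. Summing, and comparing with the lower bound of Theorem 4.2, we see that the atypical functions form a fraction at most $\exp(-n^{7/4}+O(n^{3/2}\log n))=o(1)$ of the failing ones.

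Consider any sequence of typical functions, and put $\xi_i=x_i/R\in[0,1]$. Since $R/(\beta r)\to1$ and $\gamma(\lambda)\to1/8$,

$$\liminf\frac1N\sum_{i<j}\log|\xi_i-\xi_j|\ge\log\tfrac14.$$

Let $\nu$ be a weak limit point of the empirical measures of the $\xi_i$. For every $L>0$, the kernel $\max\{\log|\xi-\eta|,-L\}$ is continuous, and the diagonal contributes only $-L/n$ to its empirical integral. So its integral against $\nu\times\nu$ is at least $\log\frac14$. Letting $L\to\infty$ gives equality in (13), and $\nu$ is the arcsine law.

It remains to note that $\max_i|\xi_i-t_i/r|\to0$, and that the multisets of heights and of tour weights differ in at most one entry, by Lemma 3.2. □

**Remarks.** 1. For ATSP, the value of $r_0$ is implicit in the proof of Theorem 4.2 of [1]. For STSP, the value $r_0=n-2$ lies in the range left undecided by Theorem 4.1 of [1].

2. The two error terms in Theorem 4.2(b) do not match, and we have not determined the true order of the second term of $\log p(n,r)$. If $r/n$ is bounded, then $s=0$ for large $n$, and the same proof reduces the upper error term to $O(n\log^2n)$.

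## 5. Applications to other sets of weights

If the permitted weights grow rapidly, the lower half of an interval contains almost all of the permitted weights in that interval. This suggests that a different set $W$ could gain a factor of two per edge. For STSP we show that this gain is attained and cannot be exceeded.

**Theorem 5.1.** *Consider STSP with $r\ge n$. There is an absolute constant $C$ such that:*

(a) *every set $W$ of $r$ non-negative numbers satisfies $p(n,W)\le e^{Cn\log n}\,(2\gamma(n/r))^{|E|}$;*

(b) *the set $W=\{n,n^2,\dots,n^r\}$ satisfies $p(n,W)\ge e^{-Cn\log n}\,(2\gamma(n/r))^{|E|}$.*

**Proof.** (a) By (3) and (4), every failing function satisfies

$$\min\{t_i,t_j\}\le w[i,j]\le\max\{t_i,t_j\}\qquad(ij\notin G).$$

These inequalities and the conclusion of Lemma 3.2 depend only on the order of the weights. We may therefore use them with all weights and heights replaced by their ranks in $W$.

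Put $\delta=r/n^2$. Describe $w$ by the labeling of its worst tour, the graph $G$, and the ranks $t_i$ rounded down to multiples of $\delta$. There are $n^{O(n)}$ descriptions. As in (11), the proportion of functions with the same description as $w$ is at most

$$n^{O(n)}\prod_{i<j}\frac{|t_i-t_j|+2\delta+1}{r}.$$

Sort the heights and define $y_i$, $x_i$ and $R$ as after (11), but with $s=\lfloor\delta\rfloor$. For $i<j$,

$$t_j-t_i+2\delta+1\le x_j-x_i+7(s+1)\le(x_j-x_i)\Big(1+\frac7{j-i}\Big).$$

The product of the last factors is at most $(n!)^7$. Hence $p(n,W)\le n^{O(n)}D(R)/r^N$, and Lemma 4.1 with $\varepsilon=O(1/n)$ proves (a).

(b) Let $h=\lfloor r/n^3\rfloor$, $h^*=\max\{h,1\}$ and $R=r-2nh\ge n$. Let $0\le y_1<\dots<y_n<R$ attain $D(R)$, and put $b_i=1+y_i+2h(i-1)$. Fix a tour $B$, and set $w(e)=n^{\rho(e)}$, where the integers $\rho(e)$ satisfy

$$\begin{aligned}
b_i&\le\rho(e_i)<b_i+h^* &&(1\le i\le n),\\
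b_{i+1}+h&\le\rho(v_iv_j)<b_j &&(i\ge1,\ i+2\le j\le n-1),\\
b_j+h&\le\rho(v_0v_j)<b_{j+1} &&(2\le j\le n-2).
\end{aligned}$$

All exponents lie in $\{1,\dots,r\}$. The greedy algorithm may choose $e_1,\dots,e_n$ in this order, since the edges in the second line are unavailable after $e_{i+1}$, and those in the third line after $e_j$.

Let $H\ne B$ be a tour, and let $k$ be the largest index with $e_k\notin H$. Then $H$ contains the path $v_k\dots v_n$. An edge of $H$ from the second line therefore has $j\le k$. An edge of $H$ from the third line has $j<k$, since $j=k$ would close a short cycle. Thus every edge of $H-B$ weighs at most $n^{b_k-1}$. As $|B-H|\ge2$,

$$w(H-B)\le n^{b_k}\le w(e_k)<w(B-H).$$

So $w$ is failing.

An edge in the second line has at least $y_j-y_{i+1}$ possible weights, and each of the other $2n-3$ edges has at least $h^*$. Hence $p(n,W)\ge n^{-O(n)}D(R)/r^N$, and Lemma 4.1 proves (b). □
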